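\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}

\title{Rate-optimal estimation of the parameters of a fractional SDE with polynomial drift from rounded observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of an SDE with polynomial drift, driven by a fractional Brownian motion with any Hurst index $H\in(0,1)$, is observed at $n$ equidistant times and rounded to multiples of $\alpha_n$. We construct a strongly consistent estimator of $H$ which is asymptotically normal after studentization and has rate $\min\{n,n^{1-H}/\alpha_n\}^{1/2}$. This rate is optimal. For $\alpha_n\to0$ we also find the optimal rates for the volatility, and for $H$ when the volatility is known. No relation between $\alpha_n$ and $n$ is assumed.
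\end{abstract}

\section{Introduction}

Population sizes, prices and instrument readings are modelled by continuous processes, but they are recorded on a lattice. This paper determines what such rounding costs when one estimates the Hurst index $H$ and the volatility $c$ in the stochastic differential equation (SDE)
\begin{equation}\label{sde}
X_t=x_0+\int_0^t(aX_s^m+bX_s)\,ds+c\int_0^tX_s\,dB_s,\qquad t\in[0,T].
\end{equation}
Here $B$ is a fractional Brownian motion (fBm) of index $H$, $x_0>0$, $a\le0$, $b\in\R$, $c>0$, and $m\ge2$ is an integer.

Kubilius, Skorniakov and Melichov \cite{KSM} treated exact observations $X_{kT/n}$ with $H>1/2$. From second order quadratic variations they built strongly consistent and asymptotically normal estimators of $H$. The rate is $\sqrt n\ln n$ when $c$ is known and $\sqrt n$ when it is not; see also \cite{KS}. For exact observations of fBm, these rates and the rate $\sqrt n/\ln n$ for $c$ are optimal (Brouste and Fukasawa \cite{BF}), and efficient estimators are available \cite{FT}. Independent additive errors are also well understood \cite{GH,Sz,ST}. If their size is $\alpha\ge n^{-H}$, the optimal rate for $H$ is $(n/\alpha^2)^{1/(4H+2)}$.

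Rounding errors are functions of the path, so these results do not apply to them. When the rounding step $\alpha$ is much larger than $n^{-H}$, most recorded increments vanish. For diffusions driven by Brownian motion, Delattre and Jacod \cite{DJ} treated the case $\alpha=O(n^{-1/2})$, and Rosenbaum \cite{Ro} used absolute increments to estimate the volatility with error $\max\{\alpha,n^{-1/2}\}$. Level crossings were used to estimate a fractal index by Feuerverger, Hall and Wood \cite{FHW}. Approximations of local time are studied in \cite{Ja} for diffusions and in \cite{JNP,JNNP,MP} for fBm. We know of no earlier result giving the optimal rate for $H$ from rounded data.

Our aim is to extend the estimation of $H$ and $c$ in \cite{KSM} to every rounding step and every $H\in(0,1)$, with upper and lower bounds that match up to constants. The estimator starts from the ratio of absolute variations (see \cite{GSP}). It then combines several lags, in the manner of Richardson extrapolation, so that the influence of the remote past cancels. This permits Gordin's martingale approximation \cite{Go}. Conditioning fBm on its past is used for related purposes in \cite{JNNP,MP}. The lower bounds represent the score by integration by parts, as in \cite{Gob}, and adapt the revealment inequality of Schramm and Steif \cite{SS}.

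Section \ref{s:main} defines the estimators and states the results. Section \ref{s:prel} collects the tools. Section \ref{s:sol} describes the solution and removes its drift. The theorems are proved in Section \ref{s:proofs}, and Section \ref{s:ex} gives examples.

\section{Main results}\label{s:main}

Let $H\in(0,1)$, and let $X$ be the solution of (\ref{sde}) described in Section \ref{s:sol}. Put $h=T/n$ and $t_k=kh$. We observe
\[
\alpha\lfloor X_{t_k}/\alpha\rfloor,\qquad k=0,\dots,n.
\]
The step $\alpha=\alpha_n\ge0$ is known and converges to some $\alpha_\infty\in[0,\infty)$. The value $\alpha=0$ stands for exact observation. Set
\[
N_n=\min\{n,\,n^{1-H}/\alpha\},\qquad M_n=\min\{n,\,\alpha^{-1/H}\}.
\]
Then $M_n\le N_n$, and $N_n$ is at least a constant multiple of $n^{1-H}$.

Let $L_t(y)$ be the local time of $\ln X$. If $\alpha_\infty=0$, let $\Omega_0$ be the whole sample space. Otherwise let $\Omega_0$ be the event that $L_T(\ln(i\alpha_\infty))>0$ for some integer $i\ge1$; it has positive probability. Some restriction is needed in this case, because the recorded path may be constant.

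Define $Z_k=\sum_{1\le i\le X_{t_k}/\alpha}1/i$ if $\alpha>0$, and $Z_k=\ln X_{t_k}$ if $\alpha=0$. Put
\[
V_j=\sum_{k=j}^n|Z_k-Z_{k-j}|,\qquad \widetilde H_n=\log_2\frac{V_2}{V_1},\qquad
R=\Big\lceil\frac3{\min\{\widetilde H_n,1-\widetilde H_n\}}+\frac1{\ln n}\Big\rceil,
\]
and $J=1+R(R+1)/2$. For $x\in(0,1)$ consider the $J-1$ numbers
\begin{equation}\label{exps}
x+ix+l(1-x),\qquad i,l\in\{0,1,\dots\},\quad i+l<R,
\end{equation}
counted with multiplicity. By Rolle's theorem, a nonzero combination of $d$ real exponentials has at most $d-1$ real zeros. Hence there are unique functions
\[
p_x(z)=\sum_{j=1}^Jw_j(x)j^z\quad\text{with }w_J=1,\qquad \widetilde p_x(z)=\sum_{j=1}^{J-1}\widetilde w_j(x)j^z\quad\text{with }\widetilde p_x(x)=1,
\]
such that $p_x$ vanishes at all the numbers (\ref{exps}) and $\widetilde p_x$ vanishes at those with $i+l>0$. Written with divided differences, these conditions are nonsingular linear systems with smooth coefficients, so the weights are smooth in $x$. The bound on the number of zeros also gives $p_x'(x)\ne0$. Let
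\[
F_k(x)=\sum_{j=1}^Jw_j(x)|Z_k-Z_{k-j}|,\qquad U(x)=\sum_{k=J}^nF_k(x),
\]
and let $\widehat H_n$ be the zero of $U$ nearest to $\widetilde H_n$ (the smaller one in case of a tie). Split $\{J,\dots,n\}$ into consecutive blocks $\mathcal B$ of length $\lceil\ln n\rceil$, the last possibly shorter, and put
\[
S_n^2=\sum_{\mathcal B}\Big(\sum_{k\in\mathcal B}F_k(\widehat H_n)\Big)^2,\qquad \widehat s_n=\frac{S_n}{|U'(\widehat H_n)|}.
\]
A statistic is given the value $1/2$ whenever it is undefined. The construction uses none of $x_0,a,b,c,m$.

\begin{thm}\label{t1}
We have $\widehat H_n\to H$ a.s.\ on $\Omega_0$. Conditionally on $\Omega_0$,
\[
\frac{\widehat H_n-H}{\widehat s_n}\xrightarrow{\ d\ }\mathcal N(0,1),
\]
and both $\sqrt{N_n}\,\widehat s_n$ and its reciprocal are bounded in probability.
\end{thm}

The next theorem concerns $c$, and $H$ when $c$ is known. Put
\[
\widehat\sigma_n=\frac{\sqrt{\pi/2}}n\sum_{j=1}^{J-1}\widetilde w_j(\widehat H_n)V_j,\qquad \widehat c_n=\widehat\sigma_nh^{-\widehat H_n}.
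\]
When $c$ is known, evaluate $M_n$ and $N_n$ at $\widehat H_n$. Let $H_n^*=\ln(\widehat\sigma_n/c)/\ln h$ if these values satisfy $M_n\ln^2n\ge N_n$, and $H_n^*=\widehat H_n$ otherwise.

\begin{thm}\label{t2}
If $\alpha_\infty=0$, then
\[
H_n^*-H=O_P\Big(\frac1{\sqrt{N_n}+\sqrt{M_n}\ln n}\Big),\qquad
\widehat c_n-c=O_P\Big(\frac1{\sqrt{M_n}}+\frac{\ln n}{\sqrt{N_n}}\Big).
\]
\end{thm}

None of the three rates can be improved, even if $x_0$ and the drift are known.

\begin{thm}\label{t3}
Fix $\theta=(H,c)$.

{\rm(i)} Let $a=b=0$ and $\alpha_\infty\in[0,\infty)$. There is $C$ such that, for large $n$, the total variation distance between the laws of the observations under $(H,c)$ and $(H',c')$ is at most $CD$ whenever
\[
D:=\sqrt{N_n}\,|H'-H|+\sqrt{M_n}\,\Big|\ln\frac{c'h^{H'}}{ch^H}\Big|\le1.
\]

{\rm(ii)} Let $\alpha_\infty=0$ and fix any $x_0,a,b,m$. Let $(\gamma(\theta),\rho_n)$ be one of the pairs
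\[
\big(H,\,N_n^{-1/2}\big),\qquad\big(H,\,(\sqrt{N_n}+\sqrt{M_n}\ln n)^{-1}\big),\qquad\big(c,\,M_n^{-1/2}+N_n^{-1/2}\ln n\big).
\]
There are $\varepsilon>0$ and $\theta_n=(H_n,c_n)\to\theta$, with $c_n=c$ in the second case, such that all estimators $\widehat\gamma_n$ satisfy
\[
\liminf_{n\to\infty}\max_{\theta'\in\{\theta,\theta_n\}}\PP_{\theta'}\big(|\widehat\gamma_n-\gamma(\theta')|\ge\varepsilon\rho_n\big)\ge\varepsilon.
\]
\end{thm}

Optimality here refers to rates. We do not claim that the asymptotic variance is the smallest possible, and Theorem \ref{t2} gives no limit law.

\section{Preliminaries}\label{s:prel}

Let $W$ be a two-sided Brownian motion, and let $\F_t$ be generated by its increments up to time $t$. Write $\E_t=\E(\cdot\mid\F_t)$ and $\E^k=\E_{t_k}$. The letters $C$ and $\delta$ denote positive constants, independent of $n$, which may change from line to line.

\subsection{Martingales}

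By \cite[Theorem 2.1]{BT}, a square integrable discrete martingale $\mathcal M$ starting from $0$ satisfies
\begin{equation}\label{bt}
\PP\big(|\mathcal M_k|\ge x,\ [\mathcal M]_k+\langle\mathcal M\rangle_k\le y\big)\le2e^{-x^2/(2y)}.
\end{equation}
The following is a special case of \cite[Theorem IX.7.28]{JS}. The condition there on martingales orthogonal to $W$ is void, because in our filtration they are constant on $[0,T]$.

\begin{prop}\label{clt}
Let $D_{n,k}$ be martingale differences for $(\F_{t_k})$ with $\sum_{k\le n}\E D_{n,k}^4\to0$. Suppose that for every $t\le T$, in probability,
\[
\sum_{t_k\le t}\E^{k-1}D_{n,k}^2\to\mathcal V_t,\qquad\sum_{t_k\le t}\E^{k-1}\big[D_{n,k}(W_{t_k}-W_{t_{k-1}})\big]\to0,
\]
where $\mathcal V$ is continuous. Then $\sum_{k\le n}D_{n,k}$ converges stably to $\sqrt{\mathcal V_T}\,\mathcal N$, with $\mathcal N$ standard normal and independent of $\F_T$.
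\end{prop}

\subsection{Facts on fBm}

We use the Mandelbrot--Van Ness representation
\[
B_t=\kappa\int_\R k_t(v)\,dW_v,\qquad k_t(v)=(t-v)_+^{H-1/2}-(-v)_+^{H-1/2},
\]
and put
\[
Y_t=y_0+cB_t,\qquad y_0=\ln x_0,\qquad\sigma=ch^H.
\]
Note that $N_n\asymp n\sigma/(\sigma+\alpha)$. For $r>0$, the variable $B_r-\E_0B_r$ is independent of $\F_0$ and has variance $\kappa^2r^{2H}/(2H)$. Denote its density by $g_r$. The process $B^{(k)}_s=h^{-H}(B_{t_k+sh}-B_{t_k})$, $s\in\R$, is a copy of $B$ for which $\F_{t_k}$ plays the role of $\F_0$.

The process $Y$ has a jointly continuous local time, again denoted by $L_t(y)$. It has compact support and is H\"older continuous in $y$ \cite{Be,GeH}.

\medskip\noindent\emph{\textbf{Gaussian factors.}} The letter $\Theta$ denotes any variable $1+\|G\|$, where $G$ is a centered Gaussian element of a separable Banach space, jointly Gaussian with $B$, and $\E\|G\|\le C$. It may depend on all indices and change from line to line. Such variables have uniformly Gaussian tails. So if $O(n)$ of them are used at stage $n$, then a.s.\ they are all at most $\ln n$ for large $n$. Also, $\E_t\Theta^p\le C\Theta^p$ with a new $\Theta$, since $G-\E_tG$ is independent of $\F_t$.

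In the next two lemmas the constants are locally uniform in $(H,c)$.

\begin{lem}\label{reg}
For $p>0$, $0<t\le2T$ and measurable $f\ge0$,
\[
\E\big[e^{p\Theta}f(Y_t)\big]\le C_p\,t^{-H}\int f(y)e^{-2|y|}\,dy.
\]
\end{lem}

\begin{proof}
Let $\xi=t^{-H}B_t$ and write $G=G'+\xi\,\E(\xi G)$. Then $G'$ is independent of $\xi$, $\E\|G'\|\le C$, and $\Theta\le1+\|G'\|+C|\xi|$. Hence $\E(e^{p\Theta}\mid\xi)\le Ce^{C|\xi|}$. Now use $e^{C|x|-x^2/2}\le C'e^{-2|y_0+ct^Hx|}$ and change variables.
\end{proof}

\noindent\emph{\textbf{Schauder coefficients.}} Let $\bar n$ be the least power of two with $\bar n\ge n$. The index $\lambda$ runs over the closed dyadic intervals $I_\lambda\subset[0,\bar n]$ of length $2^{j_\lambda}\ge2$, and over a root $*$ with $I_*=[0,\bar n]$ and $2^{j_*}=2\bar n$. The ancestors of $\lambda$ are the $\mu$ with $I_\mu\supset I_\lambda$ and $j_\mu>j_\lambda$.

Let $e_\lambda$ be the tent function of height one on $I_\lambda$. For a sequence $f=(f_k)_{0\le k\le\bar n}$, let $\langle f\rangle_\lambda$ be its value at the midpoint of $I_\lambda$ minus the mean of its values at the endpoints. For the root put $e_*(k)=k/\bar n$ and $\langle f\rangle_*=f_{\bar n}-f_0$. Then
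\[
f_k=f_0+\sum_\lambda\langle f\rangle_\lambda e_\lambda(k).
\]
The first assertion below is the classical stability of the Haar basis in Sobolev spaces.

\begin{lem}\label{haar}
The covariance matrix of $\eta_\lambda=2^{-j_\lambda H}\langle B\rangle_\lambda$ has its eigenvalues in $[1/C,C]$. The numbers $\Gamma_{\lambda\mu}=2^{-(j_\lambda+j_\mu)H}\partial_H\E\langle B\rangle_\lambda\langle B\rangle_\mu$ satisfy $\sum_\mu\Gamma_{\lambda\mu}^2\le Cj_\lambda^2$.
\end{lem}

\begin{proof}
We have $\langle B\rangle_\lambda=\int\varphi_\lambda\,dB$, where $\varphi_\lambda=\pm1/2$ on the two halves of $I_\lambda$ and $\varphi_*=\one_{I_*}$. Put $\|f\|_s^2=(2\pi)^{-1}\int|\hat f(u)|^2|u|^{2s}du$. The variance of $\int f\,dB$ is $a_H\|f\|_{1/2-H}^2$, with $a_H$ smooth and positive.

Let $f_j$ be a combination of the $\varphi_\lambda$ with $j_\lambda=j$. Then $\|f_j\|_s\le C2^{-js}\|f_j\|_0$, locally uniformly in $|s|<1/2$. For the root this is scaling. For the other levels it follows by scaling and periodization, since the Fourier transform of the Haar function is $O(\min\{|u|,1/|u|\})$. For $i\le j$ and small $\delta$, the $s$-inner product of $f_i$ and $f_j$ is therefore bounded in modulus by
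\[
\|f_i\|_{s-\delta}\|f_j\|_{s+\delta}\le C2^{-\delta(j-i)}2^{-(i+j)s}\|f_i\|_0\|f_j\|_0.
\]
Thus $\|\sum f_j\|_s^2\le C\sum2^{-2js}\|f_j\|_0^2$. For the reverse bound, pair $\sum f_j$ with $\sum2^{-2js}f_j$ in $L^2$ and use the upper bound for $-s$. This proves the first assertion.

In $L^2(a_H|u|^{1-2H}du/2\pi)$, the number $\Gamma_{\lambda\mu}$ is the inner product of $2^{-j_\mu H}\hat\varphi_\mu$ with $2^{-j_\lambda H}(a_H'/a_H-2\ln|u|)\hat\varphi_\lambda$. The latter function has norm at most $Cj_\lambda$, by scaling. The former functions satisfy a Bessel inequality, by the first assertion.
\end{proof}

\section{Solution of the SDE and removal of the drift}\label{s:sol}

For $H>1/2$ the unique solution of (\ref{sde}) is (see \cite{KSM})
\[
X_t=x_0e^{bt+cB_t}\Big(1+(1-m)ax_0^{m-1}\int_0^te^{(m-1)(bs+cB_s)}ds\Big)^{1/(1-m)}.
\]
For $H\le1/2$ we take this formula as the definition, which is the Doss--Sussmann interpretation. In all cases $\ln X$ is the unique continuous solution of
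\begin{equation}\label{add}
y(t)=y_0+\int_0^tg(y(s))\,ds+cB_t,\qquad g(y)=b+ae^{(m-1)y}.
\end{equation}
We need the following form of Girsanov's theorem for fBm (cf.\ \cite{NO}).

\begin{prop}\label{gir}
There is an $\F_T$-measurable $\mathcal E>0$ with $\E\mathcal E=1$ such that, under $\mathcal E\cdot\PP$, the process $Y$ on $[0,T]$ has the law of $\ln X$. Moreover, $\ln\mathcal E$ is bounded in probability, locally uniformly in $(H,c)$.
\end{prop}

\begin{proof}
Choose $\max\{0,H-1/2\}<s<s'<\min\{H,1/2\}$. For an $s'$-H\"older path $y$, the function $g(y)\one_{[0,T]}$ lies in $L^1$ and in the Sobolev space of order $s$. Apply to it the Fourier multiplier $(i\xi)^{H-1/2}/(c\kappa\Gamma(H+1/2))$, and call the result $u(y)$. Its $L^2$ norm is bounded in terms of the H\"older norm of $y$, locally uniformly in $(H,c)$. The multiplier is a left-sided fractional derivative or integral, so $u(y)$ vanishes on $(-\infty,0)$ and is nonanticipating. Plancherel's formula gives $c\kappa\int k_t\,u(y)\,dv=\int_0^tg(y(v))\,dv$ for $t\in[0,T]$. Put
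\[
\mathcal E=\exp\Big(\int_0^Tu(Y)\,dW-\frac12\int_0^Tu(Y)^2dt\Big).
\]
The H\"older norm of $Y$ is locally uniformly bounded in probability, which gives the last assertion.

Let $\tau_l(y)$ be the first $t\le T$ with $\int_0^tu(y)^2\ge l$, and $\infty$ if there is none. The exponential stopped at $\tau_l(Y)$ satisfies Novikov's condition. Under the corresponding measure, $Y$ solves (\ref{add}) up to $\tau_l\wedge T$ with a new fBm. By uniqueness, for every Borel set $A$ of paths,
\[
\E\big[\mathcal E;\,Y\in A,\ \tau_l(Y)=\infty\big]=\PP\big(\ln X\in A,\ \tau_l(\ln X)=\infty\big).
\]
Both processes are $s'$-H\"older, so we may let $l\to\infty$.
\end{proof}

\section{Proofs of the main theorems}\label{s:proofs}

\subsection{Proof of Theorem \ref{t1}}

Almost sure convergence, boundedness in probability and stable convergence survive an absolutely continuous change of measure. By Proposition \ref{gir}, we may therefore take $\ln X=Y$ in the proofs of Theorems \ref{t1} and \ref{t2}.

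Let $\nu_\alpha=\sum_{i\ge1}i^{-1}\delta_{\ln(i\alpha)}$ for $\alpha>0$, and let $\nu_0$ be Lebesgue measure. Then $\nu_{\alpha_n}\to\nu_{\alpha_\infty}$ vaguely, and $|Z_k-Z_l|$ is the $\nu_\alpha$-measure of the half-open interval between $Y_{t_k}$ and $Y_{t_l}$. With $\Lambda=\int L_T\,d\nu_{\alpha_\infty}$ we have $\Omega_0=\{\Lambda>0\}$.

It suffices to argue on each event $\{\sup_{[0,T]}|Y|\le C_1\}$. We therefore replace $\nu_\alpha$ by $\nu=\chi\nu_\alpha$, where $\chi$ is smooth, compactly supported, $0\le\chi\le1$, and $\chi=1$ on $[-C_1,C_1]$. This defines $|Z_k-Z_l|$ for all integers $k,l$, and does not change the statistics on that event. The measure $\nu$ has bounded mass, and $\nu([y,y+\rho])\le C(\rho+\alpha)$. Put
\[
\psi(x)=\frac1{1+x^2},\qquad\Psi(y)=\int\psi\Big(\frac{x-y}\sigma\Big)\nu(dx).
\]
Since $\psi(x+u)\le2(1+u^2)\psi(x)$, we have
\begin{equation}\label{Psi}
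\int\Psi\le C\sigma,\qquad\Psi\le C(\sigma+\alpha),\qquad\Psi(y+\sigma u)\le2(1+u^2)\Psi(y).
\end{equation}
Also $|Z_k-Z_{k-j}|\le C\Theta^2\Psi(Y_{t_k})$ for fixed $j$.

Two lemmas precede the proof. The first explains the choice of the exponents (\ref{exps}).

\begin{lem}\label{key}
Let $R\min\{H,1-H\}\ge3$. Suppose that $p(z)=\sum_{j\le J}w_jj^z$ vanishes at $H+iH+l(1-H)$ whenever $0<i+l<R$. Put
\[
f_r(x)=\sum_jw_j\one\{B_r\wedge B_{r-j}<x\le B_r\vee B_{r-j}\}.
\]
Then for $r\ge1$, with $\Theta$ not depending on $x$,
\[
\big|\E_0f_r(x)-\sqrt{2/\pi}\,p(H)\,g_r(x-\E_0B_r)\big|\le C\Theta^Cr^{-2}\psi(x).
\]
\end{lem}

\begin{proof}
For bounded $r$, both terms are at most $C\Theta^2\psi(x)$. For large $r$, rescale time by $r$. We must then study the conditional probability that $x'=xr^{-H}$ lies between $B_1$ and $B_{1-u}$, where $u=j/r$.

The Gaussian process $\mu(t)=\E_0B_t$ is smooth on $[1/2,3/2]$. Let $\Theta$ be one plus its $C^{R+1}$ norm there, and write $\mu(1-u)-\mu(1)=u\mu_1(u)$. Put $\xi=u^H$ and $\eta=u^{1-H}$, so that $u=\xi\eta$. Given $\F_0$, the pair $(B_1,(B_{1-u}-B_1)/\xi)$ is Gaussian. Its mean is $(\mu(1),\eta\mu_1(u))$, its variances are $\kappa^2/(2H)$ and $1-\eta^2\E\mu_1(u)^2$, and its covariance is
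\[
-\frac\xi2+\eta\Big(\frac{(1-u)^{2H}-1}{2u}-\E\big[\mu(1)\mu_1(u)\big]\Big).
\]
With $u=\xi\eta$, these are smooth functions of two free variables $(\xi,\eta)\in[0,\delta]^2$. For small deterministic $\delta$ the covariance matrix is uniformly positive definite. Let $\pi_{\xi,\eta}$ be the corresponding density. The probability in question is $\xi\Phi(\xi,\eta)$, where
\[
\Phi(\xi,\eta)=\int_\R\int_0^1|v|\,\pi_{\xi,\eta}(x'-s\xi v,v)\,ds\,dv,\qquad\Phi(0,0)=\sqrt{2/\pi}\,g_1(x'-\mu(1)).
\]
The derivatives of the integrand in $(\xi,\eta)$ of order at most $R$ are bounded by
\[
C\Theta^C(1+|v|)^C\exp\big\{-\big[(x'-s\xi v-\mu(1))^2+(v-\eta\mu_1(\xi\eta))^2\big]/C\big\}.
\]
Hence those of $\Phi$ are bounded by $C\Theta^C\psi(x')$. Taylor's formula gives
\[
\xi\Phi(\xi,\eta)=\sum_{i+l<R}\Phi_{il}\,(j/r)^{H+iH+l(1-H)}+O\big(\Theta^Cr^{-H-3}\psi(x')\big),
\]
with coefficients $\Phi_{il}$ not depending on $j$. Multiply by $w_j$ and sum. Only the term $i=l=0$ survives, and $\psi(x')\le r^{2H}\psi(x)$.
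\end{proof}

Fix an integer $q$. Let $\zeta=(\E_0B_i)_{|i|\le q}$, and let $\zeta_k$ be the same vector formed from $B^{(k)}$.

\begin{lem}\label{lln}
Let $|G_n(y,z)|\le C(1+|z|)^C\Psi(y)/\sigma$, and put $\bar G_n(y)=\E G_n(y,\zeta)$. For every $t\le T$,
\[
h\sum_{0\le t_k\le t}G_n(Y_{t_k},\zeta_k)=\int L_t(y)\bar G_n(y)\,dy+O(n^{-\delta})\quad\text{a.s.}
\]
If $G_n(y,z)=\sigma^{-1}\int\phi((x-y)/\sigma,z)\,\nu(dx)$ with $|\phi(x,z)|\le C(1+|z|)^C\psi(x)$, the right-hand side equals
\begin{equation}\label{lin}
\int\E\phi(x,\zeta)\,dx\int L_t\,d\nu+O(n^{-\delta}).
\end{equation}
\end{lem}

\begin{proof}
Put $r=\lceil n^{(1-H)/8}\rceil$ and $\Delta_k=G_n(Y_{t_k},\zeta_k)-\int_0^1\bar G_n(Y_{t_k-uh})\,du$. Each of the two terms of $h\Delta_k$ is at most $C\Theta^C/N_n$. By the occupation formula, it suffices to bound $h\sum\Delta_k$ over $r\le k\le t/h$.

By (\ref{Psi}), both $\Delta_k^2$ and $\E^{k-r}\Delta_k^2$ are at most $Cr^4\Theta^C\Psi(Y_{t_{k-r}})^2/\sigma^2$. Also, a.s.\ for large $n$,
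\begin{equation}\label{occ}
h\sum_{k<n}\Psi(Y_{t_k})\le C\ln^2n\int_0^T\Psi(Y_s)\,ds\le C\sigma\ln^2n\,\sup L_T.
\end{equation}
Split $\sum(\Delta_k-\E^{k-r}\Delta_k)$ into $r$ martingales according to $k\bmod r$. For each of them, $[\mathcal M]+\langle\mathcal M\rangle\le r^4n^2(\ln n)^C/N_n$ eventually. By (\ref{bt}) and the Borel--Cantelli lemma,
\[
h\sum(\Delta_k-\E^{k-r}\Delta_k)=O\big(r^3N_n^{-1/2}(\ln n)^C\big)=O(n^{-\delta})\quad\text{a.s.}
\]

We turn to $\E^{k-r}\Delta_k$. After a linear change of coordinates, $\zeta$ is standard normal. It has the form $\int_{-\infty}^0\varphi\,dW$ with $\int_{-\infty}^{-v}|\varphi|^2\le Cv^{2H-2}$ for $v\ge1$. Put $\rho=\sigma r^H$ and $\widehat Y=\E^{k-r}Y_{t_k}$. Given $\F_{t_{k-r}}$, the vector
\[
\big((Y_{t_k-uh}-\widehat Y)/\rho,\ \zeta_k\big),\qquad0\le u\le1,
\]
is Gaussian. Its mean is bounded by $r^{-\delta}\Theta$, and its covariance matrix is within $Cr^{-\delta}$ of $\operatorname{diag}(\kappa^2/(2H),I)$. For the off-diagonal entries, split $r^{-H}\int_0^rv^{H-1/2}|\varphi(-v)|\,dv$ at $\sqrt r$ and apply the Cauchy--Schwarz inequality. By the mean value theorem, the density at $(x,z)$ differs from the limiting product density by at most $C_pr^{-\delta}\Theta^{C_p}\psi(x)(1+|z|)^{-p}$, for every $p$. Under the product density the two terms of $\Delta_k$ have the same mean. Hence
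\[
|\E^{k-r}\Delta_k|\le Cr^{-\delta}\Theta^C\widetilde\Psi(\widehat Y),\qquad\widetilde\Psi(y)=\sigma^{-1}\int\psi(x)\Psi(y+\rho x)\,dx.
\]
Here $\int\widetilde\Psi\le C$ and $\widetilde\Psi(y+\rho u)\le2(1+u^2)\widetilde\Psi(y)$. Since $|Y_s-\widehat Y|\le\rho\Theta$ on $[t_{k-1},t_k]$, the argument for (\ref{occ}) gives $h\sum|\E^{k-r}\Delta_k|=O(r^{-\delta}(\ln n)^C)$ a.s.

Formula (\ref{lin}) follows from the H\"older continuity of $L_t$, with an exponent less than one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: consistency.} Apply (\ref{lin}) with $\phi$ the indicator that $x$ lies between $0$ and $B_{-j}$. This gives
\[
\frac{V_j}{n\sigma}=\sqrt{2/\pi}\,\frac{j^H}T\int L_T\,d\nu+O(n^{-\delta})\quad\text{a.s.}
\]
So on $\Omega_0$ we have $\widetilde H_n-H=O(n^{-\delta})$, and eventually $R=\lfloor3/\min\{H,1-H\}\rfloor+1$. We fix this value of $R$ from now on.

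The function $U(x)/(n\sigma)$ converges to $\sqrt{2/\pi}\,(\Lambda/T)p_x(H)$, locally uniformly in $x$ and together with its derivative. Since $p_x(x)=0$, the function $x\mapsto p_x(H)$ vanishes at $H$ with derivative $-p_H'(H)\ne0$. Thus, a.s.\ on $\Omega_0$, we have $\widehat H_n\to H$ and
\begin{equation}\label{delta}
\widehat H_n-H=-(1+o(1))\frac{U(H)}{U'(\widehat H_n)},\qquad\frac{U'(\widehat H_n)}{n\sigma}\to-\sqrt{2/\pi}\,\frac\Lambda T\,p_H'(H).
\end{equation}

\emph{Step 2: martingale approximation.} Write $F_k=F_k(H)$ and $s_n^2=n\sigma(\sigma+\alpha)$. Both $s_n/(n\sigma)$ and $(\sigma+\alpha)/s_n$ are of order $N_n^{-1/2}$. Apply Lemma \ref{key} to $B^{(k)}$, with $p=p_H$ and $x=(y-Y_{t_k})/\sigma$, and integrate against $\nu(dy)$. This gives
\[
|\E^kF_{k+r}|\le C\Theta^C(1+r)^{-2}\Psi(Y_{t_k}),\qquad r\ge0.
\]
Define
\[
A_k=\sum_{r\ge1}\E^kF_{k+r},\qquad D_k=F_k+A_k-A_{k-1}=\sum_{r\ge0}(\E^k-\E^{k-1})F_{k+r},
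\]
and let $D_k^{(q)}$ be the part of the last sum with $r<q$. Let $\Xi_k$ be any of $|Z_k-Z_{k-j}|$, $A_k$, $D_k$, $D_k^{(q)}$ and $q(D_k-D_k^{(q)})$. By Lemma \ref{reg} and (\ref{Psi}), for $p=2,4$ and $1\le k\le n$,
\begin{equation}\label{mom}
\E|\Xi_k|^p\le Ct_k^{-H}\sigma(\sigma+\alpha)^{p-1},\qquad\text{and}\qquad\sum_{k=1}^nt_k^{-H}\le Cn.
\end{equation}
Single terms $F_k$ and $A_k$ are $O(\sigma+\alpha)$ in $L^2$. Consequently
\begin{equation}\label{trunc}
\Big\|U(H)-\sum_{k=1}^nD_k^{(q)}\Big\|_2\le(C/q+o(1))s_n,\qquad s_n^{-4}\sum_{k=1}^n\E|D_k^{(q)}|^4\le C/N_n.
\end{equation}

\emph{Step 3: the limit law.} It suffices to prove the remaining claims along subsequences on which $\alpha/\sigma\to\beta\in[0,\infty]$. Put $d_q(x)=\sum_{r=1}^q(\E_1-\E_0)f_r(x)$ for $q\le\infty$. By Lemma \ref{key}, $\|d_q(x)\|_2\le C\psi(x)$ and $\|d_q(x)-d_\infty(x)\|_2\le C\psi(x)/q$. The autocorrelations
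\[
K_q(u)=\int\E\big[d_q(x)d_q(x+u)\big]dx
\]
are therefore continuous, with $|K_q|\le C\psi$ and $|K_q-K_\infty|\le C\psi/q$.

Fix a finite $q\ge J$. We have $D_k^{(q)}=\int d_q((x-Y_{t_{k-1}})/\sigma)\,\nu(dx)$, with $d_q$ formed from $B^{(k-1)}$. The variable $d_q$ depends on $\F_0$ only through $\zeta$. Hence
\[
\E^{k-1}|D_k^{(q)}|^2=\sigma(\sigma+\alpha)\,G_n(Y_{t_{k-1}},\zeta_{k-1}).
\]
The bound $|f_r(x)|\le C(1+\max_{|i|\le q}B_i^2)\psi(x)$ for $r\le q$, together with (\ref{Psi}), shows that $G_n$ satisfies the hypothesis of Lemma \ref{lln}. Expanding the square and using the H\"older continuity of $L_t$, we get
\[
\int L_t\bar G_n=\int L_t(x)\Big[\frac1{\sigma+\alpha}\int K_q\Big(\frac{x'-x}\sigma\Big)\nu(dx')\Big]\nu(dx)+o(1).
\]
An atom of $\nu_\alpha$ at $x$ has mass $\alpha e^{-x}$. On the support of $\chi$ the atoms are at least $\alpha/C$ apart, and as $\alpha\to0$ their spacing near $x$ is asymptotic to $\alpha e^{-x}$. So the bracket equals $\chi(x)v_q(x)+o(1)$, uniformly on the support of $\nu$, where
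\[
v_q(x)=\begin{cases}
\int K_q,&\beta=0,\\[2pt]
\dfrac{\beta e^{-x}}{1+\beta}\sum_{i\in\mathbb Z}K_q(i\beta e^{-x}),&0<\beta<\infty,\\[6pt]
e^{-x}K_q(0),&\beta=\infty.
\end{cases}
\]
Thus $s_n^{-2}\sum_{t_k\le t}\E^{k-1}|D_k^{(q)}|^2\to T^{-1}\int L_t\chi^2v_q\,d\nu_{\alpha_\infty}$.

Next, $s_n^{-1}\sum_{t_k\le t}\E^{k-1}[D_k^{(q)}(W_{t_k}-W_{t_{k-1}})]$ equals the bounded factor $\sigma/(s_n\sqrt h)$ times a sum covered by (\ref{lin}), with $\phi(x,\zeta)=\E_0[d_q(x)W_1]$. It tends to $0$, because $\int d_q(x)\,dx$ is an even functional of $W$ and so is orthogonal to $W_1$. Apply Proposition \ref{clt}, and then let $q\to\infty$ using (\ref{mom}) and (\ref{trunc}). We obtain
\begin{equation}\label{stable}
\frac{U(H)}{s_n}\to\sqrt{\mathcal V}\,\mathcal N\ \text{ stably},\qquad\frac1{s_n^2}\sum_{k=1}^n\E^{k-1}D_k^2\xrightarrow{\ \PP\ }\mathcal V:=\frac1T\int L_T\chi^2v_\infty\,d\nu_{\alpha_\infty}.
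\end{equation}

\emph{Step 4: the variance is positive.} The variable $\int d_\infty(x)\,dx$ is the martingale difference in the decomposition of Step 2 for the stationary sequence $F_k^\circ=\int f_k(x)\,dx=\sum_jw_j|B_k-B_{k-j}|$. Hence
\[
\int K_\infty=\E\Big(\int d_\infty\Big)^2=\lim_{n\to\infty}n^{-1}\operatorname{Var}\sum_{k=1}^nF_k^\circ.
\]
Let $\varrho_{jj'}(l)$ be the correlation of $B_0-B_{-j}$ and $B_l-B_{l-j'}$. It is $O(|l|^{2H-2})$, and its modulus is less than one unless $l=0$ and $j=j'$. All even Hermite coefficients of $|x|$ are nonzero. So for large $p$, the Wiener chaos of order $2p$ contributes to the last limit a positive multiple of
\[
\sum_{l\in\mathbb Z}\sum_{j,j'}w_jw_{j'}(jj')^H\varrho_{jj'}(l)^{2p}.
\]
As $p\to\infty$ this tends to $\sum_jw_j^2j^{2H}>0$. Thus $\int K_\infty>0$, and then also $K_\infty(0)>0$. For $u>0$, the Cauchy--Schwarz inequality gives
\[
u\sum_iK_\infty(iu)=u\int_0^u\E\Big(\sum_id_\infty(x+iu)\Big)^2dx\ge\int K_\infty.
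\]
So $v_\infty>0$ in all three cases, and $\mathcal V>0$ on the part of $\Omega_0$ under consideration.

\emph{Step 5: studentization.} By (\ref{delta}) and (\ref{stable}), $\widehat H_n-H=O_P(N_n^{-1/2})$ on $\Omega_0$. Regard $S_n$ as a Euclidean norm and use (\ref{mom}). Replacing $\widehat H_n$ by $H$ changes $S_n$ by $O_P(s_n\sqrt{\ln n/N_n})$. Replacing $F_k$ by $D_k$ then changes it by at most $2(\sum A_k^2)^{1/2}$, where $k$ runs over $J-1$ and the right ends of the blocks. This sum has mean at most $C(n/\ln n+n^H)\sigma(\sigma+\alpha)=o(s_n^2)$. Finally, the variables
\[
\Big(\sum_{k\in\mathcal B}D_k\Big)^2-\sum_{k\in\mathcal B}\E^{k-1}D_k^2
\]
are martingale differences in $\mathcal B$, with total variance at most $Cs_n^4\ln^3n/N_n$. Hence $S_n^2/s_n^2\to\mathcal V$ in probability on $\Omega_0$. The theorem now follows from (\ref{delta}), (\ref{stable}) and Step 4.
\end{proof}

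\subsection{Proof of Theorem \ref{t2}}

\begin{lem}\label{sig}
If $\alpha_\infty=0$, then $\widehat\sigma_n/\sigma-1=O_P(M_n^{-1/2})$.
\end{lem}

\begin{proof}
Keep the localization above. Now put $\beta=\alpha/\sigma$, so that $M_n\asymp n(1+\beta)^{-1/H}$. Replacing $\widehat H_n$ by $H$ changes $\widehat\sigma_n/\sigma$ by $O_P(N_n^{-1/2})$, and single increments contribute $O_P(1/N_n)$. So it suffices to prove $\sum_{k=2}^n\widetilde F_k=O_P(n\sigma M_n^{-1/2})$, where
\[
\widetilde F_k=\sum_j\widetilde w_j(H)|Z_k-Z_{k-j}|-\sqrt{2/\pi}\,\sigma\chi(Y_{t_k}).
\]
For $1\le r\le k/2$, Lemma \ref{key} with $p=\widetilde p_H$ gives
\[
\E^{k-r}\widetilde F_k=\sqrt{2/\pi}\,\sigma Q_r(\E^{k-r}Y_{t_k})+O\big(\Theta^Cr^{-2}\Psi(Y_{t_{k-r}})\big),
\]
where
\[
Q_r(y)=\int\sigma^{-1}g_r\Big(\frac{x-y}\sigma\Big)\chi(x)\,(\nu_\alpha-\nu_0)(dx).
\]
Clearly $\int|Q_r|\le C$. In the variable $e^x$, $Q_r(y)$ is the error of a Riemann sum of step $\alpha$ for a smooth compactly supported function. Its $l$th derivative has $L^1$ norm $O((\sigma r^H)^{-l})$. The Euler--Maclaurin formula gives $|Q_r|\le C_l(\beta r^{-H})^l$ for every $l\ge1$. Fix $l>1/H$ and put $\epsilon_r=\min\{\beta r^{-H},(\beta r^{-H})^l\}$.

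The variance of $\E^{k-r}Y_{t_k}$ is at least $c^2\kappa^2\int_0^{t_k/2}(t_k-v)^{2H-1}dv$, so its density is at most $Ct_k^{-H}$. Using also Lemma \ref{reg} and (\ref{Psi}), we get
\[
\|\E^{k-r}\widetilde F_k\|_2^2\le Ct_k^{-H}\sigma^2\big(\epsilon_r+(1+\beta)r^{-4}\big),\qquad
\|\E^{k-r}\widetilde F_k\|_1\le C\sigma\big(\epsilon_r+(1+\beta)r^{-2}\big).
\]
Let $r_k$ be the largest power of two not exceeding $k/2$. With $r$ running over powers of two, write
\[
\widetilde F_k=(\widetilde F_k-\E^{k-1}\widetilde F_k)+\sum_{r<r_k}(\E^{k-r}-\E^{k-2r})\widetilde F_k+\E^{k-r_k}\widetilde F_k,
\]
and sum over $k$. The first terms give $O(\sigma\sqrt{n(1+\beta)})$ in $L^2$. For fixed $r$, middle terms whose indices differ by at least $r$ are orthogonal. Their total $L^2$ norm is thus at most
\[
C\sigma\sqrt n\sum_{r=1,2,4,\dots}\big(r\epsilon_r+(1+\beta)r^{-3}\big)^{1/2}\le C\sigma\sqrt n\,(1+\beta)^{1/(2H)}\le Cn\sigma M_n^{-1/2}.
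\]
The last terms have total $L^1$ norm at most $C\sigma(1+\beta)^{1/H}\le Cn\sigma/M_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We have
\[
\ln\frac{\widehat c_n}c=\ln\frac{\widehat\sigma_n}\sigma-(\widehat H_n-H)\ln h,\qquad\frac{\ln(\widehat\sigma_n/c)}{\ln h}-H=\frac{\ln(\widehat\sigma_n/\sigma)}{\ln h}.
\]
Apply Lemma \ref{sig} and Theorem \ref{t1}. Since $(\widehat H_n-H)\ln n\to0$ in probability, evaluating $M_n$ and $N_n$ at $\widehat H_n$ changes them by factors $1+o_P(1)$. Hence $H_n^*$ attains the better of the two rates for $H$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Let $a=b=0$, and take $(H,\ln\sigma)$ as the parameter. More observations can only increase the total variation distance, so we let $k$ run up to $\bar n$. We now write $Y_k$ for $Y_{t_k}$. With $\eta$ as in Lemma \ref{haar}, formed from $B^{(0)}$,
\[
Y_k=y_0+\sum_\lambda\sigma_\lambda\eta_\lambda e_\lambda(k),\qquad\sigma_\lambda=\sigma2^{j_\lambda H}.
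\]
For $\alpha>0$, the data tell us in which of the cells cut out by $\mathcal S=\{\ell_i=\ln(i\alpha):i\ge1\}$ each $Y_k$ lies. Let $\mathcal I_H$ be the Fisher information of the data for $H$ at fixed $\sigma$, and $\mathcal I_\sigma$ that for $\ln\sigma$ at fixed $H$. All constants below are locally uniform in $(H,c)$.

We first condition so that the coefficients become independent and are known up to a bounded error. By Lemma \ref{haar}, on an enlarged space $\eta=\eta'+\xi$. Here $\eta'$ and $\xi$ are independent centered Gaussian vectors, and the $\xi_\lambda$ are i.i.d.\ with a fixed positive variance and density $\phi_0$. Choose a smooth $\tau$ supported in $[-1,1]$ with $\sum_{z\in\mathbb Z}\tau(x-z)^4=1$. Given $(\eta',\xi)$, draw independent integer labels with $\PP(z_\lambda=z)=\tau(\xi_\lambda-z)^4$. Let $\G$ be generated by $\eta'$ and the labels.

Given $\G$, the $\xi_\lambda$ are independent, with densities $\pi_\lambda$ proportional to $\tau(x-z_\lambda)^4\phi_0(x)$. In particular $|\xi_\lambda-z_\lambda|\le1$. Put
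\[
s_\lambda=\frac{\pi_\lambda'}{\pi_\lambda}(\xi_\lambda),\qquad s_{\lambda\lambda}=\frac{\pi_\lambda''}{\pi_\lambda}(\xi_\lambda),\qquad s_{\lambda\mu}=s_\lambda s_\mu\quad(\lambda\ne\mu).
\]
These variables are centered given $\G$. On the support of $\pi_\lambda$, the function $\phi_0$ varies by a factor of at most $Ce^{C|z_\lambda|}$. Hence
\begin{equation}\label{smom}
\E(s_\lambda^4+s_{\lambda\lambda}^2\mid\G)\le Ce^{C|z_\lambda|}.
\end{equation}
Let $\bar Y^\lambda$ be obtained from $Y$ by replacing $\xi_\mu$ with $z_\mu$ for every $\mu$ that is not an ancestor of $\lambda$. It depends only on $\G$ and on the $\xi_\mu$ of the ancestors. With $C_0=(1-2^{-H})^{-1}$,
\begin{equation}\label{approx}
|\bar Y_k^\lambda-Y_k|<C_0\sigma_\lambda,\qquad k\in I_\lambda.
\end{equation}
We write $\osc_\lambda$ and $\max_\lambda$ for the oscillation and the maximum over $I_\lambda$. Note that $\osc_\lambda Y\le\sigma_\lambda\Theta$.

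\begin{lem}\label{IH}
$\mathcal I_H\le CN_n$.
\end{lem}

\begin{proof}
Let $f$ be a smooth compactly supported function of $(Y_k)$. Differentiate the Gaussian density in its covariance, and then integrate by parts given $\G$:
\[
\partial_H\E f=\frac12\sum_{\lambda,\mu}\Gamma_{\lambda\mu}\,\E\frac{\partial^2f}{\partial\xi_\lambda\partial\xi_\mu}=\E[fS],\qquad S=\frac12\sum_{\lambda,\mu}\Gamma_{\lambda\mu}s_{\lambda\mu}.
\]
So the score of $(Y_k)$ is $\E(S\mid Y)$, and the score of the data is $\E(S\mid\text{data})$. Treating diagonal and off-diagonal terms separately, we get from Lemma \ref{haar} that $\mathcal I_H\le\E S^2\le C\sum_jn2^{-j}j^2\le Cn$. It remains to prove $\mathcal I_H\le Cn\sigma/\alpha$ for $\alpha>0$.

Knowing $\G$, go through the indices from the root downwards. Reveal $\xi_\lambda$ if and only if all ancestors of $\lambda$ have been revealed and $\dist(\bar Y_k^\lambda,\mathcal S)\le C_0\sigma_\lambda$ for some $k\in I_\lambda$. Let $\mathcal J$ be the set of revealed indices. Let $\mathcal H$ be generated by $\G$, $\mathcal J$ and the revealed values.

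The data are $\mathcal H$-measurable. Indeed, follow a chain of indices from the root down to an interval of length two containing $k$. If all of them are revealed, $Y_k$ is known. Otherwise let $\lambda$ be the first that is not. Then $\bar Y_k^\lambda$ is known, and it lies in the same cell as $Y_k$ by (\ref{approx}). Therefore $\mathcal I_H\le\E[\E(S\mid\mathcal H)^2]$.

We now use the argument of \cite{SS}. Let $S'=\sum_AS_A$ be either the diagonal part of $S$, indexed by singletons $A$, or the off-diagonal part, indexed by pairs $A$. Put $v_A=\E(S_A^2\mid\G)$, so that $\E(S'^2\mid\G)=\sum v_A$. Given $\mathcal H$, the unrevealed variables are still independent with densities $\pi_\lambda$. So the terms with $A\cap\mathcal J=\emptyset$ are conditionally centered, orthogonal to each other, and orthogonal to the rest of $S'$. This gives
\[
\E(S'^2\mid\mathcal H)\ge\E(S'\mid\mathcal H)^2+\sum_{A\cap\mathcal J=\emptyset}v_A.
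\]
Taking expectations, $\E[\E(S'\mid\mathcal H)^2]\le\sum_A\E[v_A;A\cap\mathcal J\ne\emptyset]$. By (\ref{smom}) and the symmetry of $\Gamma$,
\begin{equation}\label{ss}
\mathcal I_H\le C\sum_{\lambda,\mu}\Gamma_{\lambda\mu}^2\,\E\big[e^{C(|\xi_\lambda|+|\xi_\mu|)};\,\lambda\in\mathcal J\big].
\end{equation}

Let $k$ be the right endpoint of $I_\lambda$. If $\lambda\in\mathcal J$, then $\dist(Y_k,\mathcal S)\le C\sigma_\lambda\Theta$, and we may include $|\xi_\lambda|+|\xi_\mu|$ in $\Theta$. Since $\sum_i\min\{1,(i\alpha)^{-2}\}\le C/\alpha$ and $\alpha$ is bounded,
\[
\int\one\{\dist(y,\mathcal S)\le u\}\,e^{-2|y|}dy\le Cu/\alpha,\qquad u>0.
\]
Split according to the integer part of $\Theta$ and apply Lemma \ref{reg}. The expectation in (\ref{ss}) is then at most $Ct_k^{-H}\sigma_\lambda/\alpha$. The sum of $t_k^{-H}$ over the indices of level $j$ is at most $Cn2^{-j}$. By Lemma \ref{haar},
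\[
\mathcal I_H\le\frac{Cn\sigma}\alpha\sum_{j\ge1}j^22^{-j(1-H)}\le\frac{Cn\sigma}\alpha.\qedhere
\]
\end{proof}

\begin{lem}\label{Is}
$\mathcal I_\sigma\le CM_n$.
\end{lem}

\begin{proof}
Exact data have information $2\bar n$, so it remains to prove $\mathcal I_\sigma\le C\alpha^{-1/H}$ for $\alpha>0$. For smooth $f$ with bounded derivatives,
\begin{equation}\label{dil}
\partial_{\ln\sigma}\E f=\E\sum_{k\ge1}(Y_k-y_0)\,\partial_kf.
\end{equation}
When $f$ is a function of the data, only the values of $Y_k-y_0$ at the thresholds matter. We replace $Y_k-y_0$ by a sequence that has the same values there and few nonzero Schauder coefficients.

Let $\vartheta$ equal $\ell_i$ on $\{|y-\ell_i|\le1/(8i)\}$, be linear between these intervals, and be constant to the left of $\ell_1$. Since $\ell_{i+1}-\ell_i\ge1/(2i)$, the function $\vartheta$ is $2$-Lipschitz. Put $\omega=\vartheta(y_0)-y_0$, so that $|\omega|\le3\dist(y_0,\mathcal S)$. Define
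\begin{align*}
\iota_\lambda&=\one\big\{\osc_\lambda\bar Y^\lambda+2C_0\sigma_\lambda>\tfrac\alpha{32}\exp(-\max\nolimits_\lambda\bar Y^\lambda-C_0\sigma_\lambda)\big\},\\
\iota'_\lambda&=\one\big\{\osc_\lambda\bar Y^\lambda+2C_0\sigma_\lambda>|\omega|/6\big\},\\
u_\lambda&=\iota_\lambda\langle\vartheta(Y)\rangle_\lambda+\iota'_\lambda\,\omega\,\langle\one_{\{k\ge1\}}\rangle_\lambda,\qquad u(k)=\sum_\lambda u_\lambda e_\lambda(k).
\end{align*}
The second term of $u_\lambda$ vanishes unless $0\in I_\lambda$.

Suppose that $k\ge1$ and $|Y_k-\ell_i|\le\epsilon$, where $\epsilon\le1/(16i)$, and also $\epsilon<|\omega|/6$ if $\omega\ne0$. Let $k\in I_\lambda$. If $\iota_\lambda=0$, then $\osc_\lambda Y\le1/(16i)$ by (\ref{approx}), so $\vartheta(Y)$ is constant on $I_\lambda$ and $\langle\vartheta(Y)\rangle_\lambda=0$. If $0\in I_\lambda$, then $\iota'_\lambda=1$. So the indicators can be dropped in $u(k)$, and
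\[
u(k)=\vartheta(Y_k)-\vartheta(y_0)+\omega=\ell_i-y_0.
\]

Let $f$ be the indicator of one value of the data, that is, of a product of cells. Let $f_\epsilon$ be its coordinatewise mollification at scale $\epsilon$. Then $\partial_kf_\epsilon=O(1/\epsilon)$, and it vanishes unless $Y_k$ is within $\epsilon$ of an endpoint of its cell. On that event $|u(k)-(Y_k-y_0)|\le\epsilon$, and its probability tends to $0$ with $\epsilon$. Hence replacing $Y_k-y_0$ by $u(k)$ in (\ref{dil}) for $f_\epsilon$ causes an error $o(1)$. Integrate by parts in each $\xi_\lambda$ given $\G$, and let $\epsilon\to0$:
\[
\partial_{\ln\sigma}\E f=-\E\Big[f\sum_\lambda T_\lambda\Big],\qquad T_\lambda=\frac1{\sigma_\lambda}\Big(\frac{\partial u_\lambda}{\partial\xi_\lambda}+u_\lambda s_\lambda\Big).
\]
This is legitimate because $\iota_\lambda$ and $\iota_\lambda'$ do not depend on $\xi_\lambda$, so that $u_\lambda$ is $2\sigma_\lambda$-Lipschitz in $\xi_\lambda$.

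Given $\G$, the variable $T_\lambda$ depends only on $\xi_\lambda$ and on the $\xi_\mu$ of its ancestors, and it integrates to zero in $\xi_\lambda$. The $T_\lambda$ are therefore orthogonal. Using $|\langle\vartheta(Y)\rangle_\lambda|\le2\sigma_\lambda\Theta$, (\ref{smom}) and H\"older's inequality, we obtain
\[
\mathcal I_\sigma\le\sum_\lambda\E T_\lambda^2\le C\sum_\lambda\PP(\iota_\lambda=1)^{1/4}+C\sum_{\lambda:\,0\in I_\lambda}\frac{\omega^2}{\sigma_\lambda^2}\,\PP(\iota'_\lambda=1)^{1/4}.
\]
We have $\sigma_\lambda\le C$, and $\max_kY_k$ has bounded exponential moments. So (\ref{approx}) and Markov's inequality give, for every $p$,
\[
\PP(\iota_\lambda=1)\le C_p(\sigma_\lambda/\alpha)^p,\qquad\PP(\iota'_\lambda=1)\le C_p(\sigma_\lambda/|\omega|)^p.
\]
The second sum has one term per level and is therefore bounded. The first is at most
\[
C\sum_jn2^{-j}\min\big\{1,(\sigma2^{jH}/\alpha)^{2/H}\big\}\le Cn(\sigma/\alpha)^{1/H}\le C\alpha^{-1/H}.
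\]
Since $\alpha$ is bounded, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) Join the two parameters by two segments parallel to the axes of the $(H,\ln\sigma)$ plane. Since $D\le1$ and $\ln n=o(\sqrt{N_n})$, along this path $(H,c)$ stays in a compact set, and $N_n$ and $M_n$ change by bounded factors. The total variation distance is at most the $L^2$ distance between the square roots of the densities. That distance is at most half the integral of the square root of the Fisher information along the path. Apply Lemmas \ref{IH} and \ref{Is}.

(ii) For a small fixed $\epsilon>0$, consider three alternatives:
\begin{itemize}
\item $H$ is increased by $\epsilon N_n^{-1/2}$ and $\sigma$ is unchanged;
\item $H$ is increased by $\epsilon(\sqrt{N_n}+\sqrt{M_n}\ln n)^{-1}$ and $c$ is unchanged;
\item $\ln c$ is increased by $\epsilon M_n^{-1/2}$ and $H$ is unchanged.
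\end{itemize}
The first two serve for the first two problems. The first also changes $\ln c$ by $\epsilon N_n^{-1/2}|\ln h|$. For the third problem take, for each $n$, whichever of the first and the third changes $c$ more. In all cases $\theta_n\to\theta$, and $|\gamma(\theta_n)-\gamma(\theta)|\ge2\varepsilon\rho_n$ for some $\varepsilon>0$ and large $n$.

By (i), without drift the two laws are within $1/2$ in total variation if $\epsilon$ is small. So for one $\theta'\in\{\theta,\theta_n\}$, the event $\{|\widehat\gamma_n-\gamma(\theta')|\ge\varepsilon\rho_n\}$ has driftless probability at least $1/4$. By Proposition \ref{gir}, there is $\delta>0$ with $\PP(\mathcal E<\delta)\le1/8$ for all parameters near $\theta$. With the drift, the same event has probability at least $\delta/8$. Decrease $\varepsilon$ if necessary.
\end{proof}

\section{Examples}\label{s:ex}

The theorems cover the three models simulated in \cite{KSM}: the Black--Scholes model ($a=0$), the Verhulst equation ($a=-1$, $m=2$) and the Landau--Ginzburg equation ($a=-1$, $m=3$). For $\alpha_n=n^{-s}$ the optimal rates are as follows.
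\[
\begin{array}{c|ccc}
&H\ (c\text{ unknown})&H\ (c\text{ known})&c\ (H\text{ unknown})\\\hline
s\ge H&\sqrt n&\sqrt n\ln n&\sqrt n/\ln n\\
0<s<H&n^{(1-H+s)/2}&n^{(1-H+s)/2}&n^{s/(2H)}
\end{array}
\]
The first line contains the rates for exact data. In the second line, knowing $c$ no longer improves the rate for $H$. For a fixed step, $H$ is still estimated at rate $n^{(1-H)/2}$ on $\Omega_0$.

If $H$ is known and $\alpha_n\to0$, Lemma \ref{sig} and the third alternative above show that the optimal rate for $c$ is $\sqrt{M_n}$. At $H=1/2$ this is the rate obtained in \cite{Ro}.

Finally, let $\beta_n=\alpha_nn^H\to\infty$. The rate for $H$ is $\sqrt n\,\beta_n^{-1/2}$ under rounding, and $\sqrt n\,\beta_n^{-1/(2H+1)}$ under independent Gaussian errors of the same size \cite{Sz}. Rounding is thus more harmful than such errors when $H>1/2$, and less harmful when $H<1/2$.

\end{document}
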